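# Exceptional sets of strongly adequate functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A strongly adequate function lies above each of its tangents by a forcing function. We ask at which points this function can be chosen uniformly. For a continuous strongly adequate function on a separable reflexive space, we determine exactly the sets on which pointwise uniform convexity can fail, and the σ-ideal generated by the sets on which total convexity can fail. The former are meagre but can have full Gaussian measure. The latter are covered by countably many Lipschitz hypersurfaces but can be dense. In particular, contrary to a published characterization, an E-space need not be locally totally convex.

## 1 Introduction

Volle and Zălinescu [15] proved that a lower semicontinuous (lsc) function on a reflexive space is strongly adequate exactly when it is essentially firmly subdifferentiable. The forcing function in this property may depend on the point and on the subgradient. Total convexity at a point of continuity asks for one forcing function serving all subgradients there, and uniform convexity at the point also covers approximate subgradients. In finite dimensions, firm subdifferentiability implies total convexity on the relative interior of the domain ([15, Prop. 4]). Our question is: *on which sets can these two kinds of uniformity fail for a strongly adequate function in infinite dimensions?*

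Earlier work mostly compares the notions themselves. Total and uniform convexity agree at points of Fréchet differentiability, but not in general ([2]). There are E-spaces which are not locally uniformly rotund, or LUR for short ([16], [4]), and there are rotund norms with few or no LUR points ([3]). The notion of almost LUR point agrees in reflexive spaces with strong exposure by all supporting functionals ([5]). For total convexity, [13, Th. 3.3], quoted in [15, Prop. 9], asserts that the squared norm of an E-space has no exceptional point. Example 2 below disproves that assertion.

Section 3 gives upper bounds for both exceptional sets in arbitrary Banach spaces (Proposition 1, Theorem 1). In Section 4 we show that the sets where total convexity fails generate the same σ-ideal as the sets where a continuous convex function has a noncompact subdifferential (Theorem 2). Our main result, Theorem 3 in Section 5, characterizes the sets where uniform convexity fails and realizes each of them by a totally convex function. Moreover, any countable set can be prescribed as the set where total convexity fails (Theorem 4). Section 6 transfers these constructions to norms. For instance, $\ell^2$ has an E-space renorming which is locally totally convex and almost nowhere LUR (Theorem 5).

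Two devices come from the work of Preiss and Zajíček on differentiability: sorting points according to small balls of the dual ([10]), and cutting an epigraph by affine functions near a closed set ([11]). Countably many slices are also used for renorming in [12]. Our examples of full measure rely on the nonsmooth norms of Matoušek and Matoušková ([7], [8]).

## 2 Notation and preliminaries

Throughout, $X$ is a real Banach space and $B(x,r)$ is a closed ball. Affine functions are continuous, and $a'\in X^*$ denotes the slope of $a$. A *tangent* of $h$ at $x$ is an affine minorant equal to $h$ at $x$.

Let $\Gamma_0$ be the set of lsc convex functions $\psi:\mathbb R_+\to[0,\infty]$ vanishing exactly at $0$. For a proper lsc convex $J$, consider the inequality
$$J(x+u)\ge J(x)+\langle u,x^*\rangle+\psi(\|u\|)\qquad\forall u\in X.\tag{1}$$
We write $S(J)$ for the set of $x\in\operatorname{dom}J$ at which (1) holds for some $x^*$ and some $\psi\in\Gamma_0$. Following [15], $J$ is *firmly subdifferentiable* at $x\in\operatorname{dom}\partial J$ if every $x^*\in\partial J(x)$ admits such a $\psi$. It is *strongly adequate* if $\operatorname{dom}\partial J^*$ is nonempty and open and $J-x^*$ has a strong minimum for each $x^*$ in this set. By [15, Th. 1], a strongly adequate $J$ is firmly subdifferentiable throughout $\operatorname{dom}\partial J$.

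Continuous functions are understood to be finite on $X$. For $h$ continuous and convex, and $t>0$, put
$$\Delta_h(x,u):=h(x)+h(x+u)-2h(x+u/2),\qquad \mu_h(x,t):=\inf_{\|u\|=t}\Delta_h(x,u),$$
$$\nu_h(x,t):=\inf_{\|u\|=t}\big(h(x+u)-h(x)-h'(x,u)\big),$$
where $h'(x,u)$ is the one-sided directional derivative. Both moduli are nondecreasing in $t$. One calls $h$ *uniformly convex at $x$* if $\mu_h(x,t)>0$ for all $t>0$, and *totally convex at $x$* if $\nu_h(x,t)>0$ for all $t>0$. The sets where these properties fail are denoted by $NU(h)$ and $NT(h)$.

If $a$ is affine and $a\le h$ at $x+u/2$, then
$$(h-a)(x)+(h-a)(x+u)\ge\Delta_h(x,u).\tag{2}$$
Hence $\nu_h\ge\mu_h$, and $X\setminus S(h)\subset NT(h)\subset NU(h)$.

The function $\mu_h(\cdot,t)$ is continuous on the open set of those $x$ for which $h$ is Lipschitz on some $B(x,r)$ with $r>t$. Taking $t=1/k$, we see that $NU(h)$ is an $F_\sigma$ set.

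We write $h\succeq_x k$, for convex $h$ and $k$, if $h-\lambda k$ is convex near $x$ for some $\lambda>0$. This relation is transitive and is preserved by finite maxima on the left. It transfers uniform convexity at $x$ from $k$ to $h$.

If $h$ is $L$-Lipschitz on $B(x,r)$ and $a$ is affine, then
$$a\le h+1\text{ on }B(x,r),\quad a(x)\ge h(x)-1\quad\Longrightarrow\quad\|a'\|\le L+2/r.\tag{3}$$
In a reflexive space, a sequence of affine functions with bounded slopes and bounded values at $0$ has a pointwise convergent subsequence.

The next fact is a case of [14, Th. 4] and [15, Prop. 7]. Here *supercoercive* means that $J(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Lemma 1** *Let $X$ be reflexive and let $J$ be continuous, convex and supercoercive, with $S(J)=X$. Then $J-x^*$ has a strong minimum for every $x^*\in X^*$. In particular, $J$ is strongly adequate.*

Proof. By (1), $J$ is affine on no segment. So $J-x^*$ has a unique minimizer $x$, and any minimizing sequence $(x_n)$ converges weakly to $x$. Then $J(x_n)\to J(x)$. Now (1) at $x$, with any slope for which it holds, gives $\|x_n-x\|\to0$. □

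## 3 Smallness of the exceptional sets

**Definition 1** Let $h$ be continuous and convex. We denote by $K(h)$ the set of $x$ for which $\partial h(x)$ is not norm compact. We denote by $R(h)$ the set of $x$ for which there are affine $a_n\le h$ such that $a_n(x)\to h(x)$ and $(a_n')$ has no norm convergent subsequence.

Clearly $K(h)\subset R(h)$. By Šmulyan's criterion, a point of Gâteaux differentiability belongs to $R(h)$ exactly when it is not a point of Fréchet differentiability. The following proposition extends the observation from [2] mentioned in the introduction.

**Proposition 1** *If $J$ is continuous and strongly adequate, then $NT(J)\subset K(J)$ and $NU(J)\subset R(J)$.*

Proof. Suppose that $\nu_J(x,t)=0$ or $\mu_J(x,t)=0$, and take a minimizing sequence $(u_n)$ for the modulus concerned. In the first case let $a_n$ be a tangent at $x$ with $\langle u_n,a_n'\rangle=J'(x,u_n)$. In the second let $a_n$ be a tangent at $x+u_n/2$. In both cases
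$$(J-a_n)(x)\to0,\qquad (J-a_n)(x+u_n)\to0.$$
A norm cluster point $x^*$ of $(a_n')$ would lie in $\partial J(x)$ and satisfy $J(x+u_n)-J(x)-\langle u_n,x^*\rangle\to0$ along a subsequence. This contradicts firm subdifferentiability. □

A set $M$ is *cone supported* if for each $x\in M$ there are $u\ne0$ and $\rho>0$ such that $B(x+su,\rho s)$ misses $M$ for all small $s>0$. Countable unions of such sets are *σ-cone supported*. In a separable space they are covered by countably many Lipschitz hypersurfaces ([17]).

The next result needs no assumption on the Banach space.

**Theorem 1** *Let $J$ be continuous and convex on $X$. Then $S(J)\cap NU(J)$ is meagre and $S(J)\cap NT(J)$ is σ-cone supported. In particular, if $J$ is strongly adequate, then $NU(J)$ is meagre and $NT(J)$ is σ-cone supported.*

Proof. Fix integers $k,m\ge1$ and put $t=1/k$. Let $A$ consist of those $x$ for which $J$ is $k$-Lipschitz on $B(x,3t)$ and some $x^*\in\partial J(x)$ satisfies
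$$J(x+u)-J(x)-\langle u,x^*\rangle\ge1/m\quad\text{whenever }\|u\|=t.$$
As $k$ and $m$ vary, the sets $A\cap\{\mu_J(\cdot,t)=0\}$ cover $S(J)\cap NU(J)$, and the sets $A\cap\{\nu_J(\cdot,t)=0\}$ cover $S(J)\cap NT(J)$.

Let $x\in A$, $\|u\|=t$, $0<s\le1/(16m)$ and $\rho=t/(8m)$. Put
$$e(s,u):=J(x+u)-J(x)-\frac{J(x+su)-J(x)}s.$$
For $w\in B(x+su,\rho s)$ and $w^*\in\partial J(w)$ we have
$$s\langle u,w^*\rangle\ge J(w)-J(w-su)\ge J(x+su)-J(x)-2k\rho s,$$
and $J(w+u)-J(w)\le J(x+u)-J(x)+4s$. Therefore
$$J(w+u)-J(w)-\langle u,w^*\rangle\le e(s,u)+\frac1{2m}.$$
So $B(x+su,\rho s)$ misses $A$ whenever $e(s,u)<1/(2m)$.

If $\nu_J(x,t)=0$, one vector $u$ satisfies this for all $s$, because $e(s,u)\le J(x+u)-J(x)-J'(x,u)$. Hence $A\cap\{\nu_J(\cdot,t)=0\}$ is cone supported.

The function $s\mapsto s\,e(s,u)$ is concave and nonnegative on $[0,1]$, with value $\Delta_J(x,u)/2$ at $1/2$. Thus $e(s,u)\le\Delta_J(x,u)/s$. If $\mu_J(x,t)=0$, a suitable $u$ therefore exists for each $s$. Hence $A\cap\{\mu_J(\cdot,t)=0\}$ is nowhere dense. □

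Without continuity, every point can be exceptional.

**Example 1** On $\ell^2$ let $J(x)=\sum_n(|x_n|+x_n^2/n)$. Its conjugate $J^*(y)=\sum_n\frac n4(|y_n|-1)_+^2$ is locally a finite sum of $C^1$ functions, so $J$ is strongly adequate by [15, Prop. 3]. Let $x\in\operatorname{dom}J$ and $u=\pm te_n$, with the sign of $x_n$. Then $J(x+u)-J(x)-J'(x,u)=t^2/n$. Thus $J$ is totally convex at no point of its domain.

## 4 Total convexity and noncompact subdifferentials

In Sections 4 and 5, $X$ is separable, reflexive and infinite dimensional. We fix a dense sequence $(\xi_j)$ in $X$ and a countable dense set $Q\subset X^*$. We also fix the square $G$ of an equivalent norm which is LUR and Fréchet smooth ([6, Ch. II]). Thus $G$ is Fréchet differentiable and $NU(G)=\emptyset$.

**Theorem 2** *For every continuous convex $f$ there are continuous strongly adequate functions $J_1,J_2,\dots$ with $K(f)=\bigcup_iNT(J_i)$. Consequently the sets $K(f)$ and the sets $NT(J)$, with $J$ continuous and strongly adequate, generate the same σ-ideal.*

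Proof. We construct one function for each $q\in Q$ and each pair of rationals $\delta>0$, $\theta\in(0,1)$. Let $\Phi=f+G-q$, let $X_n=\operatorname{span}\{\xi_1,\dots,\xi_n\}$, and put
$$\Sigma_n:=\{y\in X^*:\|y\|\le3\delta,\ \|y|_{X_n}\|\le\delta\}.$$
These weakly compact sets decrease to $B(0,\delta)$. Define
$$h_n(x):=\max_{y\in\Sigma_n}\big(\langle x,y\rangle-\Phi^*(y)\big),\qquad g(x):=\max_{\|y\|\le\delta}\big(\langle x,y\rangle-\Phi^*(y)\big).$$
Then $h_n$ is $3\delta$-Lipschitz, $g$ is $\delta$-Lipschitz and $h_n\le\Phi$. By weak compactness, $h_n\downarrow g$ pointwise. Set
$$F:=(1-\theta)g+\theta\Phi,\qquad J:=\sum_{n\ge1}2^{-n}\max(F,h_n).$$
Since $F\le J\le\Phi$, the convex function $J$ is continuous and supercoercive.

If $g(x)<\Phi(x)$, then $h_n<F$ near $x$ for some $n$. So $J\succeq_xG$ and $x\notin NU(J)$. If $g(x)=\Phi(x)$, then $F(x)=J(x)=\Phi(x)$. Since $F-\theta G$ is convex, we get $x\in S(J)$; also $\partial J(x)\subset\partial\Phi(x)$. By Lemma 1, $J$ is strongly adequate. By Proposition 1, $NT(J)\subset K(\Phi)=K(f)$.

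Now let $z\in K(f)$. There are a rational $\delta>0$ and a sequence $y_k\rightharpoonup y$ in $\partial(f+G)(z)$ with $\|y_k-y\|\ge4\delta$. Choose $q\in Q$ with $\|y-q\|<\delta$. Choose $t>0$ such that $\Phi$ is Lipschitz on $B(z,t)$, and then $\theta$ so small that $F$ is $3\delta$-Lipschitz there. Since $y-q\in\partial\Phi(z)$, we have $g(z)=\Phi(z)$.

The segment $[y-q,y_k-q]\subset\partial\Phi(z)$ contains a point $w_k$ of norm $3\delta$, and $w_k\rightharpoonup y-q$. Given $n$, take $k$ with $w_k\in\Sigma_n$ and a unit vector $u$ with $\langle u,w_k\rangle=3\delta$. For $m\le n$ and $0\le s\le t$,
$$h_m(z+su)=\Phi(z)+3\delta s\ge F(z+su).$$
So the first $n$ terms of $J$ are affine on $[z,z+tu]$. The sum of the others is $2^{-n}3\delta$-Lipschitz there. Thus $\nu_J(z,t)\le2^{-n}6\delta t$ for all $n$, and $z\in NT(J)$.

The last assertion follows from Proposition 1. □

## 5 Functions with prescribed exceptional sets

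To prescribe an exceptional set for a single function, we split the set into closed pieces and treat them successively.

**Definition 2** A *rough triple* $(Z,f,g)$ consists of a nonempty closed set $Z$, a continuous convex $f$ and a Lipschitz convex $g\le f$ with the following property. For each $z\in Z$ there are $\gamma>0$, weakly null unit vectors $u_n$, and affine functions $b_n\le f$ converging pointwise to an affine $b\le g$, such that $b(z)=f(z)$ and
$$\liminf_n\,(b_n-g)(z+su_n)\ge\gamma s\qquad\forall s>0.\tag{4}$$

Note that $f=g$ on $Z$, and that $Z$ may be replaced by any nonempty closed subset.

We use the following observation. If $y_n\rightharpoonup y$ in $X^*$ and $\|y_n-y\|\ge c>0$, then along a subsequence there are weakly null unit vectors $u_n$ with
$$\liminf_n\langle u_n,y_n\rangle\ge c/2.\tag{5}$$
Indeed, take unit vectors $v_n$ norming $y_n-y$, arrange that $v_n\rightharpoonup v$, and normalize $v_n-v$.

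In particular, $(\{d\},\|\cdot-d\|,0)$ is a rough triple for every $d\in X$: take $b_n=\langle\cdot-d,y_n\rangle$ with $(y_n)$ weakly null and of norm one.

**Lemma 2** *For $f$ continuous and convex, $R(f)$ is a countable union of sets $Z$, each belonging to a rough triple $(Z,f,g)$.*

Proof. Let $q\in Q$ and let $\delta>0$ be rational. Let $Z$ be the set of $z$ for which there are affine $b_n\le f$ converging pointwise to an affine $b$, with
$$b(z)=f(z),\qquad\|b'-q\|\le\delta,\qquad\|b_n'-q\|\ge4\delta.$$
Clearly $Z\subset R(f)$. Conversely, let $z\in R(f)$. By (3), the minorants in Definition 1 may be assumed to converge pointwise, with their slopes at distance at least $5\delta$ from the limit slope for some rational $\delta>0$. So the sets $Z$ cover $R(f)$.

To see that $Z$ is closed, let $Z\ni z_k\to z$, and let $y_k\in B(q,\delta)$ be the limit slope attached to $z_k$. From the sequence attached to $z_k$, pick a term $c_k$ such that
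$$c_k(z_k)\ge f(z_k)-1/k,\qquad|\langle\xi_j,c_k'-y_k\rangle|\le1/k\quad(j\le k).$$
The slopes $c_k'$ are bounded by (3). Hence a subsequence of $(c_k)$ converges pointwise to some $c$, with $c(z)=f(z)$ and $c'\in B(q,\delta)$. Thus $z\in Z$.

If $Z\neq\emptyset$, let $g$ be the supremum of the affine minorants of $f$ with slope in $B(q,\delta)$. Then $g-q$ is $\delta$-Lipschitz. For $z\in Z$ we have $b\le g\le f$, and (5) with $c=3\delta$ gives (4) with $\gamma=\delta/2$. □

We next find cuts of an epigraph which contain long segments but leave $Z$ untouched.

**Lemma 3** *Let $(Z,f,g)$ be a rough triple, $z\in Z$ and $\varepsilon>0$. Let $F$ be continuous and convex, with $F\succeq_zG+g$. Then there are $t\in(0,\varepsilon)$, weakly null unit vectors $u_n$ and affine functions $a_n$ such that:*

(a) *$a_n\le F+\varepsilon$ on $X$, and $a_n<F$ on $Z$ and outside $B(z,\varepsilon)$;*

(b) *$(a_n)$ converges pointwise to a tangent of $F$ at $z$;*

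(c) *$\liminf_n\min_{[z,z+tu_n]}(a_n-F)\ge0$.*

Proof. Take $\gamma,u_n,b_n,b$ from Definition 2. Choose $\lambda>0$ and $r\in(0,\varepsilon)$ such that, on $B(z,2r)$, the functions $f$ and $F$ are Lipschitz and $F-\lambda(G+g)$ is convex. Put $B=B(z,r)$ and $m=\lambda\mu_G(z,r)>0$. Choose $\theta\in(0,\lambda]$ with
$$\theta(f-g)\le\min(\varepsilon,m/2)\quad\text{on }B.$$
Let $H=F-\theta g$. Then $H-\lambda G$ is convex on $B(z,2r)$.

After passing to a subsequence, the functions $s\mapsto H(z+su_n)$ converge uniformly on $[0,r]$ to a Lipschitz convex function $\kappa$. Choose $s_n\in(0,r]$ tending to $0$ so slowly that
$$\frac{H(z+s_nu_n)-H(z)}{s_n}\to\kappa_+'(0).$$
Let $k_n$ be a tangent of $H|_{B(z,2r)}$ at $z+s_nu_n$. The slopes $k_n'$ are bounded, and
$$k_n(z)\to H(z),\qquad\liminf_n\langle u_n,k_n'\rangle\ge\kappa_+'(0).\tag{6}$$
We may assume that $k_n\to k$ pointwise. Define $a_n:=k_n+\theta b_n-1/n$, so that
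$$a_n-F=(k_n-H)+\theta(b_n-g)-1/n.\tag{7}$$

On $B$ this is at most $\theta(f-g)-1/n$. So it is at most $\varepsilon$ on $B$ and negative on $Z\cap B$. Also $(a_n-F)(z)\to0$.

On the boundary of $B$, (2) gives $H-k_n\ge m-(H-k_n)(z)$. For large $n$, the concave function $a_n-F$ is therefore at most $-m/4$ on that boundary and greater than $-m/4$ at $z$. Hence it is at most $-m/4$ outside $B$. Discarding finitely many terms gives (a).

The limit $k+\theta b$ is at most $H+\theta g=F$ on $B$, with equality at $z$. By (a) it is at most $F$ outside $B(z,\varepsilon)$, and by the preceding bound it is so everywhere outside $B$. This gives (b).

Finally, (4), (6) and (7) give, for $0<t\le r$,
$$\liminf_n(a_n-F)(z+tu_n)\ge\kappa(0)+t\kappa_+'(0)-\kappa(t)+\theta\gamma t.$$
The right side is positive for small $t$. Since $a_n-F$ is concave and tends to $0$ at $z$, (c) follows. □

**Lemma 4** *Let $(Z,f,g)$ be a rough triple, let $\eta:X\to[0,1]$ be continuous, and put $U=\{\eta>0\}$. Let $F$ be convex and Lipschitz on bounded sets, with $F\succeq_xG+g$ for all $x\in U$. Then there are a convex function $\widetilde F$ and a continuous $\omega:X\to[0,1]$, positive on $U\setminus Z$, such that:*

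(i) *$F\le\widetilde F\le F+\eta$, and $\widetilde F=F$ on $Z$;*

(ii) *near each point of $U\setminus Z$, $\widetilde F$ is a finite maximum of functions $\lambda F+a$ with $\lambda>0$ and $a$ affine;*

(iii) *$\widetilde F'(z,\cdot)=F'(z,\cdot)$ for $z\in Z$;*

(iv) *if $J$ is convex, $\widetilde F\le J\le\widetilde F+\omega$, and $J=F$ on $Z$, then $Z\cap U\subset NU(J)$.*

Proof. If $Z\cap U=\emptyset$, take $\widetilde F=F$ and $\omega=1$. Otherwise apply Lemma 3 at each $z\in Z\cap U$, with $\varepsilon\in(0,1)$ so small that $\eta\ge\varepsilon$ on $B(z,\varepsilon)$. Denote the resulting length by $t(z)$.

By separability there is a sequence $(z_n)$ in $Z\cap U$, with repetitions allowed, such that for every $j$ each point of $\{z:t(z)\ge1/j\}$ is the limit of a subsequence lying in that set. Let $c_n$ be the tangent at $z_n$ given by Lemma 3(b).

Choose inductively one pair, now denoted $(a_n,u_n)$, from the sequence attached to $z_n$. Writing $p_n=z_n+t(z_n)u_n$ and $I_n=[z_n,p_n]$, we require
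$$|a_n-c_n|\le1/n\quad\text{on }\{z_n,\xi_1,\dots,\xi_n\}\cup I_1\cup\dots\cup I_{n-1},\tag{8}$$
$$a_n\ge F-1/n\quad\text{and}\quad a_m\le F+1/n\ \ (m<n)\quad\text{on }I_n.\tag{9}$$
Any sufficiently late pair will do. Indeed, (8) follows from Lemma 3(b), and the first part of (9) from Lemma 3(c). For the second part, $a_m-F\le a_m-c_n$, the affine function $a_m-c_n$ is nonpositive at $z_n$, and the available directions are weakly null.

*Claim.* Suppose that, along a subsequence,
$$w_n\to x,\qquad\|w_n-z_n\|\le1,\qquad a_n(w_n)\ge F(w_n)-1/n.$$
Then $x\notin U\setminus Z$, and a further subsequence of $(a_n)$ converges pointwise to a tangent of $F$ at $x$.

To prove this, note that the points $z_n$ concerned are bounded. By (3), so are the slopes of $a_n$ and $c_n$. By (8), along a further subsequence both converge pointwise to the same affine function $a$. We have $a\le F$ because $c_n\le F$, and $a(x)\ge F(x)$ by hypothesis. Now (2) gives
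$$\Delta_F(x,z_n-x)\le(F-c_n)(x)\to0.$$
If $x\in U\setminus Z$, the left side would be at least $\mu_F(x,\operatorname{dist}(x,Z))>0$. The claim follows.

Define
$$\widetilde F:=\sup_{n\ge1}\Big(\tfrac1nF+\big(1-\tfrac1n\big)a_n\Big),\qquad\omega(x):=\min\Big(1,\inf_n\big(\|x-p_n\|+\tfrac1n\big)\Big).$$
The first term of the supremum is $F$. So Lemma 3(a) gives (i).

The set $\{a_n>F\}$ lies in $B(z_n,1)$. By the claim, each point of $U\setminus Z$ has a neighborhood meeting only finitely many of these sets. This gives (ii). By (9) and the claim, $(p_n)$ has no cluster point in $U\setminus Z$, so $\omega$ is positive there.

Suppose that (iii) fails, so that $\widetilde F'(z,v)>F'(z,v)+\beta$ for some $z\in Z$, $v\in X$ and $\beta>0$. For each small $s>0$ there is then an index $n(s)$ with
$$(a_{n(s)}-F)(z+sv)>\beta s.$$
Since $a_n(z)<F(z)$ for every $n$, we have $n(s)\to\infty$ as $s\to0$, and $\langle v,a_{n(s)}'\rangle\ge F'(z,v)+\beta$. The claim yields a tangent of $F$ at $z$ whose slope satisfies the same inequality. This is impossible.

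It remains to prove (iv). On $I_n$, (8) and (9) give $a_m-F\le1/n$ for all $m\ne n$, while $-1/n\le a_n-F\le1$. Hence $|\widetilde F-a_n|\le2/n$ on $I_n$. Since $\omega(p_n)\le1/n$, we obtain
$$J\ge a_n-2/n\ \text{ on }I_n,\qquad J\le a_n+3/n\ \text{ at }z_n\text{ and }p_n.\tag{10}$$
Therefore $\mu_J(z_n,t(z_n))\le10/n$. The convex function $J$ is bounded on bounded sets, hence Lipschitz on them, so $\mu_J(\cdot,1/j)$ is continuous. By the choice of $(z_n)$, it vanishes at each $z$ with $t(z)\ge1/j$. □

We can now describe all possible sets $NU(J)$.

**Theorem 3** *For $E\subset X$, the following are equivalent:*

(i) *$E=NU(J)$ for some continuous strongly adequate $J$;*

(ii) *$E$ is an $F_\sigma$ set contained in $R(f)$ for some continuous convex $f$;*

(iii) *$E=NU(J)$ for some continuous, supercoercive, strongly adequate $J$ which is totally convex at every point.*

Proof. (iii) ⇒ (i) is trivial. (i) ⇒ (ii) follows from Proposition 1, since $NU(J)$ is $F_\sigma$.

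(ii) ⇒ (iii). If $E=\emptyset$, take $J=G$. Otherwise Lemma 2 gives rough triples $(Z_i,f,g_i)$, $i\ge1$, with $E=\bigcup_iZ_i$. Choose $\beta_i\in(0,1]$ with $\sum_i\beta_i(|g_i(0)|+\operatorname{Lip}g_i)<\infty$. Put
$$F_0:=G+\sum_i\beta_ig_i,\qquad\eta_0:=1,\qquad U_0:=X,\qquad U_i:=U_{i-1}\setminus Z_i.$$

We construct convex functions $F_i$, Lipschitz on bounded sets, and continuous $\eta_i:X\to[0,1]$ such that $\{\eta_i>0\}=U_i$ and $F_i\succeq_xF_0$ for $x\in U_i$. Since $F_0-\beta_i(G+g_i)$ is convex, Lemma 4 applies to $(Z_i,f,g_i)$, $\eta_{i-1}$ and $F_{i-1}$. Call its output $F_i$ and $\omega_i$, and set
$$\eta_i:=\tfrac12\min\Big(\eta_{i-1},\ \omega_i,\ \operatorname{dist}(\cdot,Z_i)^2,\ \tfrac12\mu_{F_i}(\cdot,1/i)\Big).$$
Parts (i) and (ii) of Lemma 4 show that $F_i$ and $\eta_i$ have the required properties.

We have $0\le F_{i+1}-F_i\le\eta_i$ and $\eta_{i+1}\le\eta_i/2$. So $(F_i)$ converges uniformly to a continuous, convex, supercoercive function $J$, and
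$$F_i\le J\le F_i+2\eta_i\qquad(i\ge0).\tag{11}$$

Let $z\in E$, and let $i$ be the first index with $z\in Z_i$. By (11) and Lemma 4(iv), $z\in NU(J)$. By (11), $J-F_i\le\operatorname{dist}(\cdot,Z_i)^2$. Together with Lemma 4(i) and (iii), this shows that $J$ and $F_{i-1}$ have the same value and the same directional derivatives at $z$. Since $J\ge F_{i-1}$ and $z\in U_{i-1}$,
$$\nu_J(z,t)\ge\nu_{F_{i-1}}(z,t)>0\qquad\forall t>0.$$

Now let $x\notin E$, $i\ge1$ and $\|u\|=2/i$. Let $a$ be a tangent of $F_i$ at $w=x+u/2$. Applying (2) at $w$ with increments $\pm u/2$ gives
$$\Delta_{F_i}(x,u)=(F_i-a)(x)+(F_i-a)(x+u)\ge2\mu_{F_i}(w,1/i)\ge8\eta_i(w).$$
By (11),
$$\Delta_J(x,u)\ge\Delta_{F_i}(x,u)-4\eta_i(w)\ge\tfrac12\Delta_{F_i}(x,u)\ge\tfrac12\mu_{F_i}(x,2/i).$$
The last number is positive because $x\in U_i$. As $i$ is arbitrary, $x\notin NU(J)$.

Thus $NU(J)=E$ and $NT(J)=\emptyset$. Lemma 1 shows that $J$ is strongly adequate. □

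The cuts above lie strictly below the graph over $Z$. If they are allowed to touch it, total convexity is lost as well.

**Theorem 4** *For every countable $D\subset X$ there is a continuous, supercoercive, strongly adequate $J$ with $NT(J)=NU(J)=D$.*

Proof. Consider Lemmas 3 and 4 for the triple $(\{d\},\|\cdot-d\|,0)$, with $d\in U$. Assume in addition that near $d$ the function $F$ is a finite maximum of Fréchet differentiable functions.

In the proof of Lemma 3 we now have $H=F$. Since $(u_n)$ is weakly null, the additional assumption gives $\kappa(s)\le\kappa(0)+o(s)$. So (6) holds when all $k_n$ equal one tangent $k$ of $F$ at $d$. Use $a_n:=k+\theta b_n$, without the term $-1/n$. The conclusions of Lemma 3 persist, except that now $a_n(d)=F(d)$.

In Lemma 4, strict inequality on $Z$ was used only for (iii). Hence (i), (ii) and (iv) persist. Moreover, any $J$ as in (iv) majorizes $\frac1nF+(1-\frac1n)a_n$, with equality at $d$. Put $v_n=p_n-d$. The slopes $a_n'$ are bounded, so
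$$J'(d,v_n)\ge\langle v_n,a_n'\rangle-o(1).$$
On the other hand, (10) gives $J(d+v_n)-J(d)\le\langle v_n,a_n'\rangle+3/n$. As $\|v_n\|=t(d)$ is constant, $d\in NT(J)$.

We may assume that $D=\{d_i:i\ge1\}$, with repetitions allowed. Run the construction of Theorem 3 with these modified lemmas, the triples $(\{d_i\},\|\cdot-d_i\|,0)$, and $F_0=G$. By Lemma 4(ii), near each point of $U_i$ the function $F_i$ is a finite maximum of functions $\lambda G+a$. So the additional assumption holds at every step.

The limit satisfies $D\subset NT(J)\subset NU(J)\subset D$. If $i$ is the first index with $d_i=d$, then $J\ge F_{i-1}$ with equality at $d$, so $d\in S(J)$. Thus $S(J)=X$, and Lemma 1 applies. □

**Remark 1** Theorems 2 and 4 do not characterize the individual sets $NT(J)$. We do not know whether one function always suffices in Theorem 2.

A set is *Gaussian null* if it is null for every nondegenerate Gaussian measure. Aronszajn null sets are Gaussian null ([9]). We use two known results. A norm on a separable Banach space is Gâteaux differentiable off an Aronszajn null set ([1]). Every separable infinite dimensional superreflexive space has an equivalent norm whose points of Fréchet differentiability form an Aronszajn null set ([8]; see [7] for $\ell^2$).

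**Corollary 1** *If $X$ is superreflexive, there is a continuous, supercoercive, strongly adequate $J$ which is totally convex everywhere and whose points of uniform convexity form a Gaussian null set. This set can be taken invariant under multiplication by nonzero scalars.*

Proof. Let $f$ be the norm from [8]. The set $R(f)$ is $F_\sigma$ by Lemma 2, and is invariant under nonzero scalars. At each point outside $R(f)$, the norm $f$ is either Fréchet differentiable or not Gâteaux differentiable. So $X\setminus R(f)$ is Gaussian null. Apply Theorem 3 with $E=R(f)$. □

## 6 Exceptional sets in E-spaces

An *E-space* is a reflexive rotund space in which weak and norm convergence of sequences agree on the unit sphere. Equivalently, its squared norm is strongly adequate ([15, Prop. 8]). A space is *locally totally convex* if its squared norm is totally convex everywhere.

Let $p$ be a norm, $p(x)=1$ and $\varphi\in\partial p(x)$. Then
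$$p(w)^2-1-2\varphi(w-x)=(p(w)-1)^2+2\big(p(w)-\varphi(w)\big).$$
It follows that $p^2$ is totally convex at $x$ if and only if
$$p(x_n)\le1,\quad\varphi_n\in\partial p(x),\quad\varphi_n(x_n)\to1\quad\Longrightarrow\quad x_n\to x.\tag{12}$$

**Example 2** Give $\ell^2\times\mathbb R$ the norm $p$ whose unit ball is
$$\Big\{(y,s):\ |s|+\|y\|_2+\sum_ny_n^2/n\le1\Big\}.$$
The series is strictly convex in $y$, so the unit sphere contains no segment. The series is also weakly sequentially continuous. Weak convergence within the sphere therefore forces convergence of $\|y\|_2$, and hence norm convergence. So this is an E-space.

The functionals $\varphi_n(y,s)=y_n+s$ belong to $\partial p(x)$ for $x=(0,1)$. The unit vectors $x_n=(\frac12e_n,\frac12-\frac1{4n})$ satisfy $\varphi_n(x_n)\to1$ but do not converge to $x$. Thus $p^2$ is not totally convex at $x$.

**Remark 2** Example 2 disproves the implication from E-space to local total convexity in [13, Th. 3.3] and [15, Prop. 9]. By Proposition 1, that implication is valid when the duality map has norm compact values, in particular in smooth spaces. By Theorem 1, it is always valid off a σ-cone supported set. The implication (i) ⇒ (iii) of [15, Prop. 9], which is the one used later in that paper, remains true by [15, Th. 1 and Prop. 8].

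Recall that a unit vector $x$ is an *LUR point* if $p(x_n)=1$ and $p(x+x_n)\to2$ imply $x_n\to x$.

**Theorem 5** *Let $X$ be separable, reflexive and infinite dimensional.*

(a) *$X$ has an equivalent E-space norm whose square fails to be totally convex on a dense set.*

(b) *If $X$ is superreflexive, it has an equivalent locally totally convex E-space norm $p$ for which the set of $x\ne0$ such that $x/p(x)$ is an LUR point is Gaussian null.*

Proof. Write $X=Y\times\mathbb R$ up to isomorphism. Let $J$ be continuous, supercoercive and strongly adequate on $Y$, with $J(0)=-1$. Let $p_0$ be the gauge of $\operatorname{epi}J$, and put $p(x)=\max(p_0(x),p_0(-x))$. This is an equivalent norm, with unit ball
$$\{(y,s):J(y)\le s\le-J(-y)\}.$$
Put $\Omega=\{y:J(y)+J(-y)<0\}$ and $\hat y=(y,J(y))$. The unit sphere consists of the points $\pm\hat y$ with $y\in\overline\Omega$. For $y\in\Omega$ we have $p=p_0$ near $\hat y$.

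Strict convexity of $J$ makes $p$ rotund. If $(y_n,s_n)\in\operatorname{epi}J$ converges weakly to $\hat y$, then (1) at $y$ gives $y_n\to y$. Hence $(X,p)$ is an E-space.

The elements of $\partial p_0(\hat y)$ are the functionals $\varphi=(y^*,-1)/J^*(y^*)$ with $y^*\in\partial J(y)$. For fixed $y$, the numbers $J^*(y^*)=\langle y,y^*\rangle-J(y)$ are bounded and at least $1$. Moreover,
$$J^*(y^*)\big(1-\varphi(w,s)\big)=s-J(y)-\langle w-y,y^*\rangle.\tag{13}$$

(a) Take $J$ from Theorem 4, up to an additive constant, with $D$ dense in $Y$. Let $y\in D\cap\Omega$, and choose $t$ so small that $B(y,t)\subset\Omega$ and $\nu_J(y,t)=0$. Apply (13) to points $\hat w$ with $\|w-y\|=t$, choosing $y^*$ with $\langle w-y,y^*\rangle=J'(y,w-y)$. This shows that (12) fails at $\hat y$. The nonzero multiples of these points $\hat y$ are dense in $X$.

(b) Take $J$ from Corollary 1, up to an additive constant, and let $A=Y\setminus NU(J)$. Since $J$ is totally convex, (13) gives (12) at $x=\hat y$ for functionals in $\partial p_0(x)$.

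If $p_0(x)=p_0(-x)=1$, each $\varphi_n\in\partial p(x)$ is a convex combination of an element of $\partial p_0(x)$ and an element of $-\partial p_0(-x)$. When $\varphi_n(x_n)\to1$, the value at $x_n$ of the element with weight at least $1/2$ also tends to $1$. So (12) holds at these points too. By homogeneity, $p^2$ is totally convex everywhere.

Let $y\in\Omega\setminus A$. Choose $v_n$ of constant small norm with $y_n=y+v_n\in\Omega$ and $\Delta_J(y,v_n)\to0$. The midpoint of $\hat y$ and $\hat y_n$ differs from a unit vector by $(0,\Delta_J(y,v_n)/2)$. Hence $\hat y$ is not an LUR point.

If $y$ lies on the boundary of $\Omega$, then $\partial p(\hat y)$ contains functionals whose last coordinates have opposite signs. So $p$ is not Gâteaux differentiable at $\hat y$.

Since $A$ is invariant under nonzero scalars, the set in (b) is contained in the union of $A\times\mathbb R$ and the set where $p$ is not Gâteaux differentiable. The first is Gaussian null because a nondegenerate Gaussian measure on $X$ projects to one on $Y$. The second is Gaussian null by [1] and [9]. □
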